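\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\title{Adversarial Low-Rank Fine-Tuning with Optimal Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial fine-tuning with Low-Rank Adaptation (LoRA) is a minimax problem over two low-rank factors and a perturbation. For losses that are $\ell$-smooth and $\mu$-strongly concave in the perturbation, Ghiasvand et al.\ (2025) reach an $\epsilon$-stationary point with $\cO(\kappa^3\epsilon^{-4})$ stochastic gradients, where $\kappa=\ell/\mu$, provided that the gradients and the factors stay bounded. We reduce the leading term to $\cO(\kappa\epsilon^{-4})$ and assume nothing about the factors. Our guarantee concerns a scale-invariant gradient norm, which controls the usual factor gradient whenever the returned adapter is bounded. More precisely, suppose that gradients have spectral norm at most $G$ and that singular values of the adapter are resolved down to a scale $\nu$. The cost is then governed by the ratio $G/\nu$ clipped to $[\ell,\kappa\ell]$. Writing $\rho$ for this number, the leading terms are $\widetilde{\cO}(\sqrt\kappa\,\rho\Delta_\Phi\epsilon^{-2})$ with exact gradients and $\cO(\rho^2\Delta_\Phi\sigma^2\mu^{-1}\epsilon^{-4})$ with noise variance $\sigma^2$, where $\Delta_\Phi$ is the initial gap. When $G^2\ge\rho\Delta_\Phi$, we prove matching worst-case lower bounds for all randomized algorithms whose output has expected gap at most $2\Delta_\Phi$, at every rank.
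\end{abstract}

\section{Introduction}
Large pre-trained models are commonly adapted with LoRA~\cite{hu}, which freezes a weight matrix and trains a rank-$r$ correction $BA$. The adapted models remain sensitive to small input perturbations, and adversarial training~\cite{madry} is the standard defense. Ghiasvand, Ehsani Oskouie, Alizadeh and Pedarsani~\cite{source} combine the two in AdvCLIP-LoRA, a stochastic gradient descent ascent method on the factors and the perturbation. For a strongly concave inner problem with condition number $\kappa$, their main theorem uses $\cO(\kappa^2\epsilon^{-2})$ iterations with batches of size $\cO(\kappa\epsilon^{-2})$.

This guarantee leaves two gaps. \textbf{(i)} It assumes that the factors stay bounded, which the algorithm does not enforce. For plain minimization, recent work removes this assumption at the slower rate $\cO(\epsilon^{-8})$~\cite{wang}. \textbf{(ii)} Its cost is cubic in $\kappa$, whereas the optimal leading term without a rank constraint is linear in $\kappa$~\cite{sapd,zhou,wu}. Those results do not transfer directly, since the set of adapters is not convex and the loss is not globally smooth in the factors.

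We address both gaps. Our contributions are as follows.
\begin{itemize}
\item We introduce ProxAdv-LoRA, which uses only the gradients available in ordinary LoRA training and stores no full-size trainable matrix.
\item We prove a convergence rate that involves neither the norms of the factors nor their smallest singular values (Theorem~\ref{thm:upper}). In the setting and the stationarity measure of~\cite{source}, it lowers $\kappa^3$ to $\kappa$ in the leading stochastic term. With exact gradients it lowers $\kappa^2$ to $\sqrt\kappa\log^2(2\kappa)$ (Corollary~\ref{cor}).
\item We prove a lower bound that matches the leading terms when $G^2\ge\rho\Delta_\Phi$ (Theorem~\ref{thm:lower}). In this regime the rank constraint multiplies the deterministic cost of unconstrained minimax optimization by $\rho/\ell$, and the stochastic cost by $(\rho/\ell)^2$.
\end{itemize}

\section{Preliminaries and Related Work}
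We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the spectral norm. Constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute in all formal statements. Appendix~\ref{app:related} discusses further work and the origin of our tools.

\subsection{Adversarial Fine-Tuning via LoRA}
Fix a pre-trained matrix $W_0\in\R^{d\times k}$ and a rank $1\le r\le\min(d,k)$. Let $f(X,\delta)$ be the loss of the weights $W_0+X$ under the perturbation $\delta\in\Delta\subset\R^n$. The problem is
\begin{equation}\label{eq:problem}
\min_{B\in\R^{d\times r},\,A\in\R^{r\times k}}\Phi(BA),\qquad \Phi(X)=\max_{\delta\in\Delta}f(X,\delta).
\end{equation}
We denote its infimum by $\Phi^\star$. An \emph{oracle call} at $(B,A,\delta)$, with $\delta\in\Delta$, draws a fresh estimate $(\hat g_X,\hat g_\delta)$ of $\nabla f(BA,\delta)$ and returns $\hat g_XA^\top$, $B^\top\hat g_X$ and $\hat g_\delta$.

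\subsection{Measures of Stationarity}
The proof in~\cite{source}, like those in~\cite{mu,wang}, bounds the \emph{factor gradient}
\[
\nabla_{(A,B)}\Phi=\big(B^\top\nabla\Phi(BA),\ \nabla\Phi(BA)A^\top\big).
\]
We read the theorem of~\cite{source} as its proof does, as an iteration count for this quantity. Let $c_A,c_B$ be the assumed bounds on the factors and $c^2=c_A^2+c_B^2$. The step size and batch size prescribed there give a sample bound of order at least
\begin{equation}\label{eq:source}
\kappa^3\ell c^4\Delta_\Phi G^2\epsilon^{-4},
\end{equation}
where $G^2$ bounds the second moment of the stochastic gradients.

The factor gradient changes when $(B,A)$ is replaced by $(BQ,Q^{-1}A)$, and it vanishes at $A=B=0$ for every loss. We use a measure without these defects. Let $A$ have full row rank, and let $\Pi_A$ project onto its row space. Let $s_i$ and $u_i$ be the nonzero singular values and the corresponding left singular vectors of $X=BA$. For a \emph{resolution} $\nu\ge0$, define
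\begin{equation}\label{eq:S}
S_\nu(B,A)^2=\|\nabla\Phi(X)\Pi_A\|^2+\sum_i\frac{s_i^2}{s_i^2+\nu^2}\,\|u_i^\top\nabla\Phi(X)\|^2 .
\end{equation}
This is essentially the Riemannian gradient norm on the desingularization of the bounded-rank matrices~\cite{khrulkov,rebjock}. A smaller $\nu$ gives a stronger requirement. If $X$ has rank $r$ and $s_r\ge\nu$, then $S_\nu$ is within a factor $\sqrt2$ of the norm of the projection of $\nabla\Phi(X)$ onto the tangent space of the rank-$r$ matrices.

\section{Proposed Algorithm}
\subsection{Local Coordinates for the Adapter}
At each step we describe the adapters near the current $X=BA$ by a \emph{chart} $R(Z)=\sB(Z)\sA(Z)$ with $R(0)=X$. There are two modes.

\textbf{Joint mode} ($\nu>0$). Let $V\in\R^{k\times r}$ be an orthonormal basis of the row space of $A$. Put $C=XV$ and $M=(C^\top C+\nu^2I)^{-1/2}$. For $Z=(Z_1,Z_2)\in\R^{d\times r}\times\R^{k\times r}$, set
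\begin{equation}\label{eq:chart}
\sB(Z)=C+Z_1,\qquad \sA(Z)=(V+Z_2M)^\top .
\end{equation}
Near the origin this chart has bounded derivative and curvature at most $1/\nu$, however large or ill-conditioned $X$ is.

\textbf{Alternating mode.} At even steps, choose $U\in\R^{d\times r}$ with orthonormal columns and $UU^\top X=X$, and set $(\sB(Z),\sA(Z))=(U,\,U^\top X+Z^\top)$. At odd steps, choose $V\in\R^{k\times r}$ with orthonormal columns and $XVV^\top=X$, and set $(\sB(Z),\sA(Z))=(XV+Z,\,V^\top)$. These charts are affine isometries.

\subsection{ProxAdv-LoRA Algorithm}
Step $t$ approximately solves a proximal problem in the current chart $R_t$:
\begin{equation}\label{eq:sub}
\min_{\|Z\|\le h}\ \max_{\delta\in\Delta}\ P_t(Z,\delta),\qquad P_t(Z,\delta)=f(R_t(Z),\delta)+\tfrac\lambda2\|Z\|^2 .
\end{equation}
The routine $\textsc{Solve}(P,\delta,\eta)$ starts from $\delta$ and returns a pair with expected duality gap at most $\eta$. It runs accelerated ascent in $\delta$ and is specified in Appendix~\ref{app:solve}. Algorithm~\ref{alg} gives the full method.

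\begin{algorithm}[ht]
\caption{ProxAdv-LoRA}\label{alg}
\begin{algorithmic}[1]
\Require $(B_0,A_0)$, $\delta_0\in\Delta$, a mode, and parameters $\nu,\lambda,h,\eta,\eta_{\rm fin},T$
\For{three independent runs}
 \For{$t=0,\dots,T-1$}
  \State Build the chart $(\sB_t,\sA_t)$ at $(B_t,A_t)$
  \State $(Z_t,\delta_{t+1})\gets\textsc{Solve}(P_t,\delta_t,\eta)$
  \State $(B_{t+1},A_{t+1})\gets(\sB_t(Z_t),\sA_t(Z_t))$
 \EndFor
 \If{joint mode}
  \State Draw $t<T$ uniformly, and take $\hat Z$ from $\textsc{Solve}(P_t,\delta_0,\eta_{\rm fin})$
  \State Record the candidate $(\sB_t(\hat Z),\sA_t(\hat Z))$
 \Else
  \State Draw an odd $t<T$ uniformly, and record the candidate $(\sB_t(0),\sA_t(0))$
 \EndIf
\EndFor
\State Estimate $S_\nu$ at each candidate (Appendix~\ref{app:main}), and return the one with the smallest estimate
\end{algorithmic}
\end{algorithm}

The index $t$ can be drawn before the run, so $\cO((d+k)r+n)$ numbers of working memory suffice.

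\section{Convergence Analysis}
This section states the upper and lower bounds. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\begin{assumption}\label{ass:oracle}
The estimate $(\hat g_X,\hat g_\delta)$ is unbiased and has variance at most $\sigma^2$. For some $G\in(0,\infty]$, we have $\|\nabla_Xf(X,\delta)\|_\op\le G$ whenever $\operatorname{rank}X\le r$ and $\delta\in\Delta$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The set $\Delta$ is compact and convex with diameter $D$, and $f(X,\cdot)$ is $\mu$-strongly concave. Each of $\nabla_Xf$ and $\nabla_\delta f$ is $\ell$-Lipschitz in $(X,\delta)$.
\end{assumption}

Assumption~\ref{ass:smooth} is that of~\cite{source}. The second-moment bound of~\cite{source} implies Assumption~\ref{ass:oracle} with $\sigma=G$, and we also allow $G=\infty$.

The initial pair is arbitrary, except that $A_0$ has full row rank. This covers the usual choice of $B_0=0$ with Gaussian $A_0$. Let $X_0=B_0A_0$, and let $\Delta_\Phi$ be a known finite bound on $\Phi(X_0)-\Phi^\star$. Define
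\begin{equation}\label{eq:rho}
\kappa=\ell/\mu,\qquad \rho=\min\big\{\kappa\ell,\ \max\{\ell,\,G/\nu\}\big\},
\end{equation}
with $G/0=\infty$. We use the joint mode if $G/\nu\le\kappa\ell$ and the alternating mode otherwise, and we set
\begin{equation}\label{eq:params}
\tau=\frac{\epsilon}{100},\quad \lambda=20\rho,\quad L=40\kappa\ell,\quad h=\frac\tau\lambda,\quad \eta=\frac{\tau^2}\lambda,\quad \eta_{\rm fin}=\frac{\tau^2}L,\quad T=2\Big\lfloor\frac{\Delta_\Phi}{6\eta}\Big\rfloor .
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:oracle} and~\ref{ass:smooth} hold, $\nu\ge0$, and $0<\epsilon\le\min\{G,\sqrt{\rho\Delta_\Phi}\}$. Algorithm~\ref{alg} returns a pair $(B,A)$, with $A$ of full row rank, such that
\begin{equation}\label{eq:goal}
\E\,S_\nu(B,A)^2\le\epsilon^2\qquad\text{and}\qquad \E\,\Phi(BA)-\Phi^\star\le2\Delta_\Phi .
\end{equation}
The output always satisfies $\|BA-X_0\|\le100\Delta_\Phi/\epsilon$. The number of oracle calls is
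\begin{equation}\label{eq:cost}
\cO\!\left(\sqrt\kappa\log^2(2\kappa)\frac{\rho\Delta_\Phi}{\epsilon^2}+\frac{\rho^2\Delta_\Phi\sigma^2}{\mu\epsilon^4}+\frac{\kappa^2\sigma^2}{\epsilon^2}+\sqrt\kappa\log(2\kappa)\log\Big(2+\frac{\ell D}\epsilon\Big)\right).
\end{equation}
\end{theorem}

\begin{remark}
For finite $G$ and $\nu=G/\ell$, the leading stochastic term is $\kappa\ell\Delta_\Phi\sigma^2\epsilon^{-4}$, which is also the optimal leading term for unconstrained problems~\cite{zhou,wu}. The bound~\eqref{eq:cost} does not depend on $d$, $k$, $r$, or the size of the iterates.
\end{remark}

The next statement translates the theorem to the factor gradient.

\begin{corollary}\label{cor}
Let $\nu>0$. Without oracle calls, the output $X=BA$ can be refactored so that $AA^\top=B^\top B+\nu I$, both factors have squared spectral norm at most $\|X\|_\op+\nu$, and
\begin{equation}\label{eq:factor}
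\|\nabla_{(A,B)}\Phi\|^2\le(\|X\|_\op+\nu)\,S_\nu(B,A)^2 .
\end{equation}
For all sufficiently small $\epsilon$, we obtain $\E\|\nabla_{(A,B)}\Phi\|^2\le\epsilon^2$ at the following costs.
\begin{enumerate}
\item[(i)] If the output for $\nu=c^2$ satisfies $\|X\|_\op\le c^2$, the number of calls is
\[
\cO\!\left(\sqrt\kappa\log^2(2\kappa)\frac{\Xi\Delta_\Phi}{\epsilon^2}+\frac{\Xi^2\Delta_\Phi\sigma^2}{\mu\epsilon^4}\right),\qquad \Xi=\min\big\{\kappa\ell c^2,\max\{\ell c^2,G\}\big\}.
\]
\item[(ii)] If $B_0=0$ and $G<\infty$, then with no assumption on the output the number of calls is
\[
\cO\big(\sqrt\kappa\log^2(2\kappa)\,\ell\Delta_\Phi^3\epsilon^{-4}+\kappa\ell\Delta_\Phi^5\sigma^2\epsilon^{-8}\big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) needs a bound only on the returned product, while~\cite{source} bounds both factors at every iteration. With $\sigma=G$, its stochastic term never exceeds the order of~\eqref{eq:source}. For fixed $\ell$, $c$ and $G$, it is smaller by a factor of order $\kappa^2$. Part (ii) attains, for minimax problems, the exponents of $\epsilon$ that~\cite{wang} obtains for minimization.
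\end{remark}

We now show that the dependence on $\rho$ is necessary. Near $X_0=\diag(sI_r,0)$, the rank constraint forces $X_{22}=X_{21}X_{11}^{-1}X_{12}$ in block notation. A loss that is linear in $X_{22}$ with slope $G$ therefore acts as a nonconvex quadratic of curvature $G/s$. The proof uses this curvature to drive a hard instance placed in the perturbation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Fix $r\ge1$, $\ell$ and $\mu$ with $\kappa\ge3600$, $\sigma\ge0$, $\nu\ge0$, $G\in(0,\infty]$ and $\Delta_\Phi>0$. Put $\underline\rho=\min\{\rho,G^2/\Delta_\Phi\}$, and let $0<\epsilon^2\le\underline\rho\Delta_\Phi/C_0$. Suppose that a randomized algorithm makes at most $N$ oracle calls and achieves~\eqref{eq:goal} on every instance with these parameters, in every dimension and from every initial pair of gap at most $\Delta_\Phi$. Then
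\[
N=\Omega\!\left(\sqrt\kappa\,\frac{\underline\rho\Delta_\Phi}{\epsilon^2}+\frac{\underline\rho^2\Delta_\Phi\sigma^2}{\mu\epsilon^4}\right).
\]
This holds even if the algorithm may query matrices of any rank and observes all of $\hat g_X$.
\end{theorem}

\begin{remark}
If $G^2\ge\rho\Delta_\Phi$, then $\underline\rho=\rho$. The $\epsilon^{-4}$ term of~\eqref{eq:cost} is then optimal up to an absolute constant, and the first term is optimal up to $\log^2(2\kappa)$. Remark~\ref{rem:factorlower} gives the corresponding statement for Corollary~\ref{cor}(i).

The lower bound uses the second condition in~\eqref{eq:goal} to exclude stationary points of much higher loss. Its instances start from a nonzero adapter. They satisfy Assumption~\ref{ass:oracle}, but need not satisfy the stronger second-moment bound of~\cite{source} with the same $G$.
\end{remark}

\section{Conclusion}
Adversarial LoRA training admits a leading stochastic cost that is linear in the condition number, with no assumption on the factors. The cost of a finer resolution is described by one parameter $\rho$, and this description is tight when $G^2\ge\rho\Delta_\Phi$. We have not determined the optimal rate for smaller $G$, or for the initialization $B_0=0$ alone. Our upper bound concerns a new algorithm, which we have not tested empirically. Like the analysis in~\cite{source}, it relies on strong concavity in the perturbation.

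\appendix
\section{Related Work}\label{app:related}
\subsection{Convergence of LoRA}
Mu and Klabjan~\cite{mu} analyze LoRA gradient descent without bounded factors and obtain a logarithmic rate. Wang, Liu and Lui~\cite{wang} improve this to $\cO(\epsilon^{-4})$ exact gradients, and give a method using $\cO(\epsilon^{-8})$ stochastic gradients under bounded variance. ProLand~\cite{proland} makes the tangent gradient small with $\cO(\epsilon^{-4})$ samples, assuming upper and lower bounds on the singular values of $A_t$. These works concern minimization.

Our joint chart follows the desingularization geometry of~\cite{khrulkov,rebjock}, and its scaling resembles the preconditioners of~\cite{tong,pilanci}. The alternating charts come from projector splitting~\cite{lubich} and retraction-free descent~\cite{schneider}.

\subsection{Nonconvex-Strongly-Concave Minimax Optimization}
The analysis in~\cite{source} adapts that of Lin, Jin and Jordan~\cite{lin}. Without a rank constraint, the optimal leading terms are $\sqrt\kappa\,\epsilon^{-2}$ with exact gradients~\cite{linb,zhang,li} and $\kappa\epsilon^{-4}$ with noise~\cite{sapd,zhou,zwy,wu}. If gradients are bounded and the factors are confined to a known ball, such methods can be run on the factors, so linear dependence on $\kappa$ is expected in that special case. What we add is a rate that needs no confinement, its dependence on $G/\nu$, and the matching lower bound.

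Taking coarse proximal steps and refining only the last solve is as in~\cite{sapd,wu}. Our subproblem solver combines accelerated stochastic approximation~\cite{lan} with the inexact oracles of~\cite{devolder}.

The lower bound uses zero chains~\cite{carmon}, Bernoulli masking~\cite{arjevani}, and dual chains of length $\sqrt\kappa$~\cite{zhang,li}. Links that are flat near zero and have bounded slope, and the coupling with an auxiliary run, appear in~\cite{wu}. Moving a nonconvex problem to the dual side is in the spirit of Toland~\cite{toland}.

\section{Convergence Analysis}\label{app:upper}
We first establish properties of the charts, then analyze \textsc{Solve}, and finally prove Theorem~\ref{thm:upper}. The hypotheses of that theorem are in force throughout.

\begin{proposition}[\cite{lin}]\label{prop}
Under Assumption~\ref{ass:smooth}, the map $\delta^\star(X)=\arg\max_{\delta\in\Delta}f(X,\delta)$ is $\kappa$-Lipschitz. The function $\Phi$ is $2\kappa\ell$-smooth, and $\nabla\Phi(X)=\nabla_Xf(X,\delta^\star(X))$.
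\end{proposition}

For a chart $R$ and its subproblem $P$ from~\eqref{eq:sub}, write
\[
\psi=\Phi\circ R,\qquad p(Z)=\psi(Z)+\tfrac\lambda2\|Z\|^2,\qquad p^\star=\min_{\|Z\|\le h}p(Z),\qquad q(\delta)=\min_{\|Z\|\le h}P(Z,\delta).
\]
Thus $p=\max_\delta P(\cdot,\delta)$, and $q$ is $\mu$-strongly concave.

\subsection{Properties of the Charts}
\begin{lemma}\label{lem:chart}
The following statements hold on the ball $\|Z\|\le2h$.
\begin{enumerate}
\item[(a)] The map $R$ is $3$-Lipschitz. For each $\delta\in\Delta$, the function $P(\cdot,\delta)$ is $10\rho$-strongly convex and $30\rho$-smooth, and $\nabla_\delta P(\cdot,\delta)$ is $3\ell$-Lipschitz. The function $p$ is convex and $L$-smooth. One oracle call gives unbiased estimates of $\nabla_ZP$ and $\nabla_\delta P$ with variances at most $9\sigma^2$ and $\sigma^2$.
\item[(b)] In joint mode, $\sA(Z)$ has full row rank and $S_\nu(\sB(Z),\sA(Z))\le3\|\nabla\psi(Z)\|$.
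\end{enumerate}
\end{lemma}
\begin{proof}
Consider the joint mode. Here $\tau\le G\le\rho\nu$, so $2h\le\nu/2$. Since $\|M\|_\op\le1/\nu$ and $\|CM\|_\op\le1$, the singular values of $\sA=\sA(Z)$ lie in $[\frac12,\frac32]$, and $\sB=\sB(Z)$ satisfies $\|\sB M\|_\op\le\frac32$. The adjoint of the derivative of $R$ is
\[
DR(Z)^*Y=(Y\sA^\top,\ Y^\top\sB M).
\]
For $Y=\hat g_X$ it is computable from one oracle call. The formula gives
\[
\|DR(Z)^*Y\|\le3\|Y\|,\qquad \|DR(Z)^*Y-DR(Z')^*Y\|\le\nu^{-1}\|Y\|_\op\|Z-Z'\| .
\]
Hence the gradient of $f(R(\cdot),\delta)$ has Lipschitz constant at most $9\ell+G/\nu\le10\rho$. By Proposition~\ref{prop}, that of $\psi$ is at most $18\kappa\ell+G/\nu\le19\kappa\ell$. Adding $\frac\lambda2\|Z\|^2$ proves (a). In alternating mode $R$ is an affine isometry, so the same bounds hold without the terms $G/\nu$.

For (b), let $Y=\nabla\Phi(R(Z))$. First, $\|Y\Pi_{\sA}\|\le2\|Y\sA^\top\|$. Next, the sum in~\eqref{eq:S} equals $\tr(Y^\top\omega(RR^\top)Y)$, where $R=R(Z)$ and $\omega(x)=x/(x+\nu^2)$ is operator monotone. We have $RR^\top\preceq\frac94\sB\sB^\top$. Also $C=\sB-Z_1$ gives $C^\top C+\nu^2I\preceq2(\sB^\top\sB+\nu^2I)$. Therefore
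\[
\omega(RR^\top)\preceq\tfrac94\,\omega(\sB\sB^\top)=\tfrac94\,\sB(\sB^\top\sB+\nu^2I)^{-1}\sB^\top\preceq\tfrac92\,\sB M^2\sB^\top .
\]
It follows that $S_\nu^2\le4\|Y\sA^\top\|^2+\frac92\|Y^\top\sB M\|^2\le9\|\nabla\psi(Z)\|^2$.
\end{proof}

\begin{lemma}\label{lem:grad}
For $\|Z\|\le h$,
\[
\|\nabla\psi(Z)\|\le\tfrac32\tau+\tfrac\lambda\tau\big(p(0)-p^\star\big)+\tfrac L\tau\big(p(Z)-p^\star\big).
\]
\end{lemma}
\begin{proof}
Let $Z^\star$ attain $p^\star$. Either $\nabla p(Z^\star)=0$, or $\|Z^\star\|=h$ and $\nabla p(Z^\star)$ is a negative multiple of $Z^\star$. In both cases convexity gives $h\|\nabla p(Z^\star)\|\le p(0)-p^\star$.

The function $\phi=p-p^\star-\langle\nabla p(Z^\star),\cdot-Z^\star\rangle$ is nonnegative and $L$-smooth on the ball of radius $2h$. Optimality of $Z^\star$ gives $\phi(Z)\le p(Z)-p^\star$. Moving from $Z$ a distance $\tau/L\le h$ along $-\nabla\phi(Z)$ yields
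\[
0\le\phi(Z)-\tfrac\tau L\|\nabla\phi(Z)\|+\tfrac{\tau^2}{2L}.
\]
The claim follows from $\nabla\psi(Z)=\nabla\phi(Z)+\nabla p(Z^\star)-\lambda Z$ and $\lambda h=\tau$.
\end{proof}

\subsection{The Subproblem Solver}\label{app:solve}
This subsection uses only Assumption~\ref{ass:smooth} and Lemma~\ref{lem:chart}(a). It therefore also applies to a constant map $R$.

\begin{lemma}\label{lem:inner}
Given $w\in\Delta$ and $\theta'>0$, a point $Z$ with $\|Z\|\le h$ and $\E P(Z,w)-q(w)\le\theta'$ can be found with $\cO(\log(2+\rho h^2/\theta')+\sigma^2/(\rho\theta'))$ calls.
\end{lemma}
\begin{proof}
Run $I=\max\{1,\lceil\log_{6/5}(60\rho h^2/\theta')\rceil\}$ projected stochastic gradient steps from $Z^0=0$. Use step size $1/(60\rho)$ and batch sizes $b_i=1+\lfloor4\sigma^2(11/12)^{I-i}/(\rho\theta')\rfloor$, whose sum has the stated order. Let $Z_w$ be the minimizer and $n_i$ the gradient error at step $i$. Smoothness, strong convexity and the projection inequality give
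\[
P(Z^i,w)-q(w)+30\rho\|Z^i-Z_w\|^2\le25\rho\|Z^{i-1}-Z_w\|^2-15\rho\|Z^i-Z^{i-1}\|^2-\langle n_i,Z^i-Z_w\rangle .
\]
The last two terms sum to at most $\|n_i\|^2/(60\rho)-\langle n_i,Z^{i-1}-Z_w\rangle$, whose mean is at most $9\sigma^2/(60\rho b_i)$. Unrolling the recursion bounds the final expected error by
\[
30\rho h^2(5/6)^I+\tfrac9{240}\,\theta'\sum_{j\ge0}(10/11)^j\le\theta'.\qedhere
\]
\end{proof}

An \emph{epoch} with target $\theta$ starts from $y_0=z_0\in\Delta$ and has $N_0=\lceil32\sqrt\kappa\rceil$ steps. Step $j$ does the following.
\begin{enumerate}
\item Set $w_j=\frac{(j-1)y_{j-1}+2z_{j-1}}{j+1}$. Compute $\tilde Z_j$ by Lemma~\ref{lem:inner} at $w_j$, with $\theta'=\theta/(16N_0)$.
\item Let $v_j$ be the mean of $1+\lfloor N_0\sigma^2/(\ell\theta)\rfloor$ fresh estimates of $\nabla_\delta P(\tilde Z_j,w_j)$.
\item Let $z_j$ be the projection of $z_{j-1}+\frac j{16\ell}v_j$ onto $\Delta$, and set $y_j=\frac{(j-1)y_{j-1}+2z_j}{j+1}$.
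\end{enumerate}
With $a_j=j(j+1)/2$, the epoch returns $\bar Z=a_{N_0}^{-1}\sum_jj\tilde Z_j$ and $y_{N_0}$. Let $\delta^\circ$ maximize $q$, and let $\Gamma=p(\bar Z)-q(y_{N_0})$ be the duality gap. Weak duality and strong concavity give
\begin{equation}\label{eq:gap}
p(\bar Z)-p^\star\le\Gamma,\qquad \tfrac\mu2\|y_{N_0}-\delta^\circ\|^2\le\Gamma .
\end{equation}

\begin{lemma}\label{lem:epoch}
An epoch satisfies $\E\Gamma\le\frac\mu{16}\|z_0-\delta^\circ\|^2+\frac\theta2$.
\end{lemma}
\begin{proof}
Define $\theta_j=P(\tilde Z_j,w_j)-q(w_j)$ and $l_j(\delta)=P(\tilde Z_j,w_j)+\langle\nabla_\delta P(\tilde Z_j,w_j),\delta-w_j\rangle$. We claim that, for all $\delta\in\Delta$,
\begin{equation}\label{eq:model}
l_j(\delta)-2\ell\|\delta-w_j\|^2-2\theta_j\le q(\delta)\le P(\tilde Z_j,\delta)\le l_j(\delta).
\end{equation}
Only the first inequality needs an argument. Let $\|Z\|\le h$. Quadratic growth of $P(\cdot,w_j)$ around its minimizer, applied at both $Z$ and $\tilde Z_j$, gives
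\[
P(Z,w_j)\ge P(\tilde Z_j,w_j)-2\theta_j+\tfrac{5\rho}2\|Z-\tilde Z_j\|^2 .
\]
By smoothness in $\delta$ and Lemma~\ref{lem:chart}(a),
\[
P(Z,\delta)\ge l_j(\delta)-2\theta_j+\tfrac{5\rho}2\|Z-\tilde Z_j\|^2-3\ell\|Z-\tilde Z_j\|\|\delta-w_j\|-\tfrac\ell2\|\delta-w_j\|^2 .
\]
Young's inequality and $\rho\ge\ell$ prove~\eqref{eq:model}.

Now $a_jy_j=a_{j-1}y_{j-1}+jz_j$ and $a_j\|y_j-w_j\|^2\le2\|z_j-z_{j-1}\|^2$. Hence~\eqref{eq:model} implies
\[
a_jq(y_j)\ge a_{j-1}q(y_{j-1})+jl_j(z_j)-4\ell\|z_j-z_{j-1}\|^2-2a_j\theta_j .
\]
Let $n_j=v_j-\nabla l_j$. The projection inequality and Young's inequality give, for every $\delta\in\Delta$,
\[
jl_j(z_j)\ge jl_j(\delta)+8\ell\big(\|z_j-\delta\|^2-\|z_{j-1}-\delta\|^2\big)+4\ell\|z_j-z_{j-1}\|^2-\frac{j^2\|n_j\|^2}{16\ell}-j\langle n_j,z_{j-1}-\delta\rangle .
\]
Sum over $j$, and use $\sum_jjl_j(\delta)\ge a_{N_0}P(\bar Z,\delta)$. With $\bar n=a_{N_0}^{-1}\sum_jjn_j$, we obtain
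\begin{align*}
P(\bar Z,\delta)-q(y_{N_0})&\le\frac{8\ell}{a_{N_0}}\|z_0-\delta\|^2-\langle\bar n,\delta-\delta^\circ\rangle\\
&\quad+\frac1{a_{N_0}}\sum_j\Big(\frac{j^2\|n_j\|^2}{16\ell}+2a_j\theta_j+j\langle n_j,z_{j-1}-\delta^\circ\rangle\Big).
\end{align*}
This holds pathwise for all $\delta$, so we may choose $\delta$ to maximize $P(\bar Z,\cdot)$. The left side is then $\Gamma$, and
\[
\tfrac\mu2\|\delta-\delta^\circ\|^2\le p(\bar Z)-P(\bar Z,\delta^\circ)\le p(\bar Z)-q(\delta^\circ)\le\Gamma .
\]
Since $a_{N_0}\ge512\kappa$, the first term on the right is at most $\frac\mu{32}\|z_0-\delta^\circ\|^2+\Gamma/16$. The second is at most $2\|\bar n\|^2/\mu+\Gamma/4$.

The $n_j$ are martingale differences with $\E\|n_j\|^2\le\ell\theta/N_0$, and $\sum_jj^2\le N_0a_{N_0}$. Taking expectations gives
\[
\tfrac{11}{16}\E\Gamma\le\tfrac\mu{32}\|z_0-\delta^\circ\|^2+\tfrac\theta{256}+\tfrac\theta{16}+\tfrac\theta8,
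\]
which implies the lemma.
\end{proof}

The routine $\textsc{Solve}(P,\delta,\theta)$ also uses a number $\theta_0\ge\frac\mu2\E\|\delta-\delta^\circ\|^2$. The default, which is always valid, is $\theta_0=\mu D^2/2$. Let $I\ge1$ be the least integer with $8^I\theta\ge3\theta_0$. The routine runs $I$ epochs with targets $2^{I-1}\theta,\dots,2\theta,\theta$. The first starts from $\delta$, each later one starts from the dual output of its predecessor, and the last output is returned.

\begin{lemma}\label{lem:solve}
For $\theta\ge\eta_{\rm fin}$, \textsc{Solve} achieves $\E\Gamma\le\theta$ with
\[
\cO\big(\sqrt\kappa\log(2\kappa)\log(2+\theta_0/\theta)+\sigma^2/(\mu\theta)\big)
\]
calls. The inputs $P$ and $\delta$ may be random, provided that they are determined before the routine starts.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:epoch} conditionally to each epoch and use~\eqref{eq:gap}. This gives
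\[
\E\Gamma\le8^{-I}\theta_0+\tfrac\theta2\sum_{i\ge0}4^{-i}\le\theta .
\]
We have $\rho h^2/\eta_{\rm fin}\le\kappa$ and $\rho\ge\ell$. So the epoch with target $2^i\theta$ costs $\cO(N_0\log(2\kappa)+N_0^2\sigma^2/(\ell2^i\theta))$ calls. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}
We analyze one run and then the final selection. Write $X_t=B_tA_t$.

\textbf{Warm starts.} Steps $t\ge1$ use $\theta_0=7\kappa\eta$, and all other calls to \textsc{Solve} use the default. We verify by induction that this is valid. By the minimax theorem, $(Z_t^\star,\delta_t^\circ)$ is a saddle point of $P_t$, so $\delta_t^\circ=\delta^\star(R_t(Z_t^\star))$. Since $R_{t+1}(0)=R_t(Z_t)$, we have $\|R_{t+1}(Z_{t+1}^\star)-R_t(Z_t^\star)\|\le9h$. Proposition~\ref{prop} and~\eqref{eq:gap} now give
\[
\tfrac\mu2\E\|\delta_{t+1}-\delta_{t+1}^\circ\|^2\le2\eta+81\mu\kappa^2h^2\le7\kappa\eta .
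\]

\textbf{Descent.} Let $e_t=p_t(0)-p_t^\star$ and $g_t=p_t(Z_t)-p_t^\star$. Both are nonnegative, $\E g_t\le\eta$, and
\begin{equation}\label{eq:descent}
\Phi(X_{t+1})\le p_t(Z_t)=\Phi(X_t)-e_t+g_t .
\end{equation}
The condition $\epsilon^2\le\rho\Delta_\Phi$ ensures that $\Delta_\Phi/6\le T\eta\le\Delta_\Phi/3$. Summing~\eqref{eq:descent} yields $\sum_{t<T}\E e_t\le7T\eta$.

The candidate $\hat X$ is reached from $X_0$ by at most $T$ steps. Each has length at most $3h$ and satisfies~\eqref{eq:descent} with expected error at most $\eta$. Hence
\begin{equation}\label{eq:value}
\E\big(\Phi(\hat X)-\Phi(X_0)\big)_+\le\Delta_\Phi/3,\qquad \|\hat X-X_0\|\le3hT\le\Delta_\Phi/\tau .
\end{equation}

\textbf{Stationarity of a candidate.} In joint mode, Lemmas~\ref{lem:chart}(b) and~\ref{lem:grad} give $\E S_\nu\le3(\frac32+7+1)\tau$.

In alternating mode, $L=2\lambda$. For odd $t$, the columns of $X_t$ lie in the span of the frame $U$ of step $t-1$, and the candidate has $A=V^\top$ for the frame $V$ of step $t$. Therefore
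\[
S_\nu\le\|\nabla\psi_t(0)\|+\|\nabla\psi_{t-1}(Z_{t-1})\|\le3\tau+\tfrac\lambda\tau(3e_t+e_{t-1}+2g_{t-1}).
\]
For a uniform odd $t$ we have $\E(e_{t-1}+e_t)\le14\eta$. Thus $\E S_\nu\le47\tau$ in both modes.

\textbf{Selection.} Let $S^{(1)},S^{(2)},S^{(3)}$ be the values of $S_\nu$ at the candidates. Independence and Markov's inequality give $\Pr(\min_iS^{(i)}>x)\le(47\tau/x)^3$. Integrating yields $\E\min_i(S^{(i)})^2\le3(47\tau)^2$.

To estimate $S^{(i)}$, run \textsc{Solve} with accuracy $\eta_{\rm fin}$ on the constant map $R\equiv\hat X$. By~\eqref{eq:gap}, its dual output satisfies $\ell^2\E\|\delta-\delta^\star(\hat X)\|^2\le\tau^2$. Then make $1+\lfloor\sigma^2/\tau^2\rfloor$ calls at the candidate and $\delta$. The mean $\bar g$ of the matrices $\hat g_X$ satisfies $\E\|\bar g-\nabla\Phi(\hat X)\|^2\le2\tau^2$.

Evaluate~\eqref{eq:S} with $\bar g$ in place of $\nabla\Phi(\hat X)$. This needs only $\bar gA^\top$ and $B^\top\bar g$. As a function of the gradient, $S_\nu$ is $\sqrt2$-Lipschitz, so each estimate has mean squared error at most $4\tau^2$. The selected value exceeds $\min_iS^{(i)}$ by at most twice the largest error. Consequently
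\[
(\E S_\nu^2)^{1/2}\le47\sqrt3\,\tau+2\sqrt{12}\,\tau\le\epsilon .
\]
Applying~\eqref{eq:value} to all three runs gives the remaining claims about the output.

\textbf{Cost.} There are $\cO(\rho\Delta_\Phi/\epsilon^2)$ warm-started solves. By Lemma~\ref{lem:solve}, each costs $\cO(\sqrt\kappa\log^2(2\kappa)+\rho\sigma^2/(\mu\epsilon^2))$ calls. There are $\cO(1)$ other solves and estimates, each costing $\cO(\sqrt\kappa\log(2\kappa)\log(2+\ell D/\epsilon)+\kappa^2\sigma^2/\epsilon^2)$ calls. This proves~\eqref{eq:cost}.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor}}
Write $X=U\diag(s_1,\dots,s_r)V^\top$, where $U,V$ have orthonormal columns, $VV^\top=\Pi_A$, and some $s_i$ may vanish. Choose $\alpha_i>0$ and $\beta_i\ge0$ with $\alpha_i\beta_i=s_i$ and $\alpha_i^2-\beta_i^2=\nu$. Set $B=U\diag(\beta_i)$ and $A=\diag(\alpha_i)V^\top$. This preserves $X$ and $S_\nu$, and $\beta_i^2\le\alpha_i^2\le s_i+\nu$.

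Moreover, $\alpha_i^4=s_i^2+\nu\alpha_i^2\ge s_i^2+\nu^2$, so $\beta_i^2\le\alpha_i^2s_i^2/(s_i^2+\nu^2)$. Comparing with~\eqref{eq:S} proves~\eqref{eq:factor}.

For (i), apply Theorem~\ref{thm:upper} with accuracy $\epsilon/(\sqrt2c)$, and note that $\rho c^2=\Xi$. For (ii), use accuracy $\epsilon'=\epsilon^2/(200\Delta_\Phi)$ and $\nu=100\Delta_\Phi/\epsilon'$. Then $\|X\|_\op\le\nu$ and $2\nu\epsilon'^2=\epsilon^2$, and $\rho=\ell$ for small $\epsilon$. In both cases the first two terms of~\eqref{eq:cost} dominate for small $\epsilon$.\hfill$\Box$

\section{Proof of the Lower Bound}\label{app:lower}
We construct a normalized instance and rescale it at the end. Auxiliary notation is local to this appendix.

\subsection{A Convex Chain}
Fix integers $J\ge1$ and $m\ge2$, and put $\beta=1/24$. Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=\min\{1,(4x-1)_+\}$. The chain has variables $y_1,\dots,y_J$ and $z_{i,j}$ for $1\le i\le J$ and $1\le j<m$. Set $y_0=1$ and
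\[
w_{i,0}=y_{i-1},\qquad w_{i,j}=\sqrt m\,z_{i,j}\quad(1\le j<m),\qquad w_{i,m}=-y_i,
\]
\[
K(y,z)=\sum_{i=1}^J\sum_{j=1}^m\frac1m\chi\big(m(w_{i,j-1}-w_{i,j})\big).
\]
Number the \emph{nodes} $y_0,z_{1,1},\dots,z_{1,m-1},y_1,z_{2,1},\dots,y_J$ from $0$ to $mJ$. The $a$-th summand $K_a$ involves only nodes $a-1$ and $a$.

Each summand is convex, nonnegative and $8m^2$-smooth, and each node occurs in at most two summands. So $K$ is convex, nonnegative and $16m^2$-smooth. From $0\le\chi'\le1$ and $\chi(x)\le x_+$ we get
\begin{equation}\label{eq:K}
\|\nabla K_a\|^2\le2m,\quad 0\le\partial_{y_i}K\le2,\quad |\partial_{z_{i,j}}K|\le\sqrt m,\quad K(y,0)\le1+2\sqrt J\|y\| .
\end{equation}
Finally, $\nabla K_a=0$ when both of its nodes have absolute value at most $\vartheta=1/(8m^{3/2})$.

\begin{lemma}\label{lem:chain}
If $\nabla_zK+\beta z=0$ and $|y_i-\partial_{y_i}K|\le\frac18$ for $1\le i\le J$, then $y_J\ge\frac34$.
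\end{lemma}
\begin{proof}
By~\eqref{eq:K}, every $y_i$ lies in $[-\frac18,\frac{17}8]$. We show that $y_{i-1}\ge\frac34$ implies $y_i\ge\frac34$. Drop the index $i$ from $w$, and let $t_j=\chi'(m(w_{j-1}-w_j))\in[0,1]$. The equation for $z$ reads $t_{j+1}=t_j-\beta w_j/m$.

A positive maximum of $w$ at an interior index $j$ would give $t_j=0$ and $t_{j+1}<0$, which is impossible. Hence $w_j\le3$ for all $j$. Since $w_0-w_m=y_{i-1}+y_i\ge\frac12$, some $t_j$ equals $1$. Therefore $\partial_{y_i}K\ge t_m\ge1-3\beta=\frac78$, and $y_i\ge\frac34$.
\end{proof}

\subsection{Embedding the Chain in a LoRA Problem}
Let $\Lambda\ge200$ be an absolute constant, fixed in Lemma~\ref{lem:barrier}, and let $s\ge\Lambda\sqrt J$. Let $Q$ be a large integer and $d=k=r+JQ$. Partition matrices into blocks of sizes $r$ and $JQ$. The initial adapter is $X_0=\diag(sI_r,0)$, and we write $E=X-X_0$. The perturbation is $\delta=(Y,\zeta)$, ranging over
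\[
Y\in\R^{d\times d},\quad\|Y\|_\op\le3s,\qquad \zeta\in\R^{J(m-1)Q},\quad\|\zeta\|\le24m\sqrt J .
\]
Divide the first column of $Y_{21}$ into $J$ groups of $Q$ coordinates, one group for each $y_i$. Divide $\zeta$ likewise among the $z_{i,j}$. Each of these nodes reads one coordinate of its group. These \emph{positions} are chosen independently and uniformly at random. With $\gamma=1/\sqrt2$, define
\begin{equation}\label{eq:hard}
\bar f(X,\delta)=\langle Y,E\rangle-\gamma s\tr X_{22}-\tfrac12\|Y\|^2-\tfrac\beta2\|\zeta\|^2-K(y,z).
\end{equation}
This function is $\beta$-strongly concave and $(1+16m^2)$-smooth in $\delta$, and $\|\nabla_X\bar f\|_\op\le4s$. Let $\bar\Phi=\max_\delta\bar f$, and let $\bar S_0$ be the measure~\eqref{eq:S} for $\bar\Phi$ with $\nu=0$.

\begin{lemma}\label{lem:local}
We have $\bar\Phi(X_0)\le0$. If $\operatorname{rank}X\le r$, then $\bar\Phi(X)\ge-17J$. If also $\bar\Phi(X)\le544J$, then $\|E\|\le100\sqrt J$.
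\end{lemma}
\begin{proof}
The first claim follows from $K\ge0$. Let
\[
H(E)=\max_{\|Y\|_\op\le3s}\ \langle Y,E\rangle-\tfrac12\|Y\|^2 .
\]
A singular value $x$ of $E$ contributes $x^2/2$ to $H(E)$ if $x\le3s$, and $3sx-\frac92s^2$ otherwise. The maximizer $Y_E$ satisfies $\|Y_E\|^2\le2H(E)$.

We claim that $s\tr X_{22}\le H(E)$. Split the singular value decomposition as $E=E'+E''$, where $E''$ contains the $j$ singular values above $3s$. The matrix $X_0+E'=X-E''$ has rank at most $r+j$. By the Eckart--Young theorem, $\|X_0+E'-sI\|^2\ge(d-r-j)s^2$. Expanding the square gives $s\tr E'_{22}\le\frac12\|E'\|^2+\frac12js^2$. Also, $\tr E''_{22}$ is at most the sum of the singular values of $E''$. The claim follows because $sx+\frac12s^2\le3sx-\frac92s^2$ for $x\ge3s$.

Evaluating~\eqref{eq:hard} at $(Y_E,0)$ and using~\eqref{eq:K}, we get
\[
\bar\Phi(X)\ge\tfrac14H(E)-1-2\sqrt{2JH(E)}\ge\tfrac18H(E)-17J .
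\]
If $\bar\Phi(X)\le544J$, then $H(E)\le4488J<\frac92s^2$. So no singular value of $E$ exceeds $3s$, and $\|E\|^2=2H(E)\le10^4J$.
\end{proof}

\begin{lemma}\label{lem:barrier}
There are absolute constants $\Lambda\ge200$ and $\epsilon_0>0$ for which the following holds. If $X=BA$ satisfies $\|E\|\le100\sqrt J$ and $\bar S_0(B,A)\le\epsilon_0$, then the entry of $X$ at the position of $y_J$ is at least $\frac34$.
\end{lemma}
\begin{proof}
The unconstrained maximizer of $\bar f(X,\cdot)$ satisfies $Y=E-\Psi$ and $\beta\zeta=-\nabla_\zeta K$, where $\Psi=\nabla_YK$. The matrix $\Psi$ is supported on the positions of the $y_i$, with entries $\partial_{y_i}K\in[0,2]$. By~\eqref{eq:K} this maximizer is feasible. Hence
\[
\nabla\bar\Phi(X)=\begin{pmatrix}E_{11}&X_{12}\\ X_{21}-\Psi_{21}&X_{22}-\gamma sI\end{pmatrix}.
\]
Below, $\cO(1/\Lambda)$ denotes an $r\times r$ matrix of that spectral norm, and $\cO(\epsilon_0)$ denotes a matrix of that Frobenius norm.

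We have $X_{11}/s=I+\cO(1/\Lambda)$. Put $F_1=X_{21}X_{11}^{-1}$ and $F_2=X_{12}^\top X_{11}^{-\top}$, both of spectral norm at most $200/\Lambda$. Since $X$ has rank $r$, we have $X_{22}=F_1X_{12}=X_{21}F_2^\top$. The matrices $\binom I{F_1}$ and $\binom I{F_2}$ span the column space and the row space of $X$. Thus $\nabla\bar\Phi(X)\binom I{F_2}$ and $\nabla\bar\Phi(X)^\top\binom I{F_1}$ are both $\cO(\epsilon_0)$. Their lower blocks are
\begin{align*}
X_{21}(I+F_2^\top F_2)-\Psi_{21}-\gamma X_{12}^\top(sX_{11}^{-\top})&=\cO(\epsilon_0),\\
X_{12}^\top(I+F_1^\top F_1)-\gamma X_{21}(sX_{11}^{-1})&=\cO(\epsilon_0).
\end{align*}
Solve the second equation for $X_{12}^\top$ and substitute into the first. Since $\gamma^2=\frac12$, this gives
\begin{equation}\label{eq:fixed}
\Psi_{21}=X_{21}\big(\tfrac12I+\cO(1/\Lambda)\big)+\cO(\epsilon_0).
\end{equation}
It follows that $Y_{21}=X_{21}-\Psi_{21}=\Psi_{21}(I+\cO(1/\Lambda))+\cO(\epsilon_0)$. Every row of $\Psi_{21}$ has norm at most $2$. Hence $|y_i-\partial_{y_i}K|\le\frac18$ for all $i$, once $\Lambda$ is large and $\epsilon_0$ is small. By Lemma~\ref{lem:chain}, the entry in question is $y_J+\partial_{y_J}K\ge\frac34$.
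\end{proof}

\subsection{The Oracle}
Fix a variance $\bar\sigma^2\ge0$ and put $\pi=2m/(2m+\bar\sigma^2)$. For a query $\delta$, let $a(\delta)$ be the last node whose absolute value exceeds $\vartheta$. Node $0$ always qualifies. The oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns $\nabla\bar f$, with the contribution of $K_{a(\delta)+1}$ multiplied by $\xi/\pi$. If $a(\delta)=mJ$, it returns the exact gradient. The oracle is unbiased, and its variance is at most $2m(1-\pi)/\pi=\bar\sigma^2$.

\begin{lemma}\label{lem:hide}
Let $N\le J(2m+\bar\sigma^2)/8$, and let $Q$ be sufficiently large in terms of $N,J,m,s$. Consider any algorithm with at most $N$ calls. With probability at least $5/8$, over the positions and all other randomness, its output $X$ has either $\|E\|>100\sqrt J$ or an entry below $\frac34$ at the position of $y_J$.
\end{lemma}
\begin{proof}
Let $c_t=\xi_1+\dots+\xi_t$. Since $\E c_N\le mJ/4$, we have $c_N<mJ$ with probability at least $3/4$. Condition on such coins and on the seed of the algorithm. Both are independent of the positions.

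Call query $t$ \emph{good} if all nodes after $c_{t-1}$ have absolute value at most $\vartheta$. For a good query, $a(\delta)\le c_{t-1}$, and $a(\delta)$ can be computed from the nodes up to $c_{t-1}$. Summands after $a(\delta)+1$ have zero gradient, and summand $a(\delta)+1$ is deleted unless $\xi_t=1$. The answer is therefore given by a formula that uses only the positions of nodes up to $c_t$.

Consider an auxiliary run in which every query is answered by this formula. In that run, query $t$ is independent of the positions of the nodes after $c_{t-1}$. Within each group, the query has norm at most $\varrho=\max\{3s,24m\sqrt J\}$, so at most $(\varrho/\vartheta)^2$ of its coordinates exceed $\vartheta$ in absolute value. All queries are thus good except with probability $NmJ(\varrho/\vartheta)^2/Q$. When they are all good, the two runs coincide.

The auxiliary output is independent of the position of $y_J$. If it has $\|E\|\le100\sqrt J$, at most $2\cdot10^4J$ entries of $X_{21}$ reach $\frac34$. So it meets both this norm bound and the entry bound $\frac34$ with probability at most $2\cdot10^4J/Q$. Choose $Q$ so that these two probabilities sum to at most $1/8$.
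\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Set
\[
\rho_0=\frac{\underline\rho}{4\Lambda^2},\qquad b=\frac{40\epsilon}{\epsilon_0\rho_0},\qquad b'=b\sqrt{\frac{\beta\rho_0}\mu},\qquad \bar\sigma^2=\frac{\beta\sigma^2}{\mu\rho_0b^2},
\]
\[
m=\Big\lfloor\frac{\sqrt\kappa}{30}\Big\rfloor,\qquad J=\Big\lfloor\frac{\Delta_\Phi}{17\rho_0b^2}\Big\rfloor,\qquad s=\max\Big\{\frac\nu{2b},\Lambda\sqrt J\Big\}.
\]
Then $m\ge2$, and $J\ge1$ if $C_0$ is large enough. Use $f(X,\delta)=\rho_0b^2\bar f(X/b,\delta/b')$. Rescale the domain, the initial adapter and the oracle accordingly, and take $\delta_0=0$.

\textbf{The case $G/\nu\ge\ell$.} We first check the assumptions. The function $f$ is affine in $X$ and $\mu$-strongly concave in $\delta$. Its mixed second derivative has norm $\sqrt{\rho_0\mu/\beta}\le\ell/2$. Its smoothness in $\delta$ is at most $(1+16m^2)\mu/\beta\le\ell/2$. So Assumption~\ref{ass:smooth} holds.

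The oracle variance is at most $(\rho_0b^2/b')^2\bar\sigma^2=\sigma^2$. Since $\underline\rho\le\min\{G/\nu,G^2/\Delta_\Phi\}$,
\[
\|\nabla_Xf\|_\op\le4\rho_0bs\le\max\{2\rho_0\nu,\ \Lambda\sqrt{\rho_0\Delta_\Phi}\}\le G .
\]
By Lemma~\ref{lem:local}, the initial gap is at most $17J\rho_0b^2\le\Delta_\Phi$.

Suppose that the output satisfies~\eqref{eq:goal} for every choice of positions. By Markov's inequality, with probability at least $3/4$ both $\Phi(BA)-\Phi^\star\le16\Delta_\Phi$ and $S_\nu\le8\epsilon$ hold. Consider this event, and let $X=BA/b$.

Since $\Delta_\Phi\le34J\rho_0b^2$ and $\Phi^\star\le0$, we have $\bar\Phi(X)\le544J$. Lemma~\ref{lem:local} gives $\|E\|\le100\sqrt J\le s/2$. So $BA$ has $r$ singular values of size at least $bs/2\ge\nu/4$. Hence $S_0\le5S_\nu\le40\epsilon$, which means $\bar S_0\le\epsilon_0$. By Lemma~\ref{lem:barrier}, the entry of $X$ at the position of $y_J$ is at least $\frac34$.

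This event has probability at least $3/4>3/8$. Lemma~\ref{lem:hide} therefore forces
\[
N>\frac{J(2m+\bar\sigma^2)}8=\Omega\!\left(\frac{\underline\rho\Delta_\Phi}{\epsilon^2}\Big(\sqrt\kappa+\frac{\underline\rho\sigma^2}{\mu\epsilon^2}\Big)\right).
\]

\textbf{The case $G/\nu<\ell$.} Now $\rho=\ell$, and the loss itself can supply the curvature. Let $s'=\Lambda\sqrt J$. Replace the radius $3s$ by $3s'$, both in the domain of $Y$ and in the definition of $H$. In~\eqref{eq:hard}, replace $\gamma s\tr X_{22}$ by $\frac12H(E)$.

The gradient of $H$ is the projection onto the spectral ball of radius $3s'$. So $f$ is $\rho_0/2$-smooth in $X$, with $\rho_0/2\le\ell/2$, and $\|\nabla_Xf\|_\op\le\frac92\rho_0bs'\le G$. Both assumptions still hold.

Lemma~\ref{lem:local} remains true, since evaluating at $(Y_E,0)$ gives its last display directly and $4488J<\frac92s'^2$. In Lemma~\ref{lem:barrier} we now have $\nabla\bar\Phi(X)=\frac12E-\Psi$. The lower block of $\nabla\bar\Phi(X)\binom I{F_2}$ is $\frac12X_{21}(I+F_2^\top F_2)-\Psi_{21}$, which again yields~\eqref{eq:fixed}. The rest of the proof is unchanged.\hfill$\Box$

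\begin{remark}\label{rem:factorlower}
The same instances apply to the factor gradient. Let $\nu=c^2$, and suppose that $G^2\ge\rho\Delta_\Phi$ and $\rho\nu^2\ge\Lambda^4\Delta_\Phi$. Then $bs=\nu/2$, so the initial adapter has spectral norm $c^2/2$.

Consider an algorithm whose output satisfies $\|A\|_\op,\|B\|_\op\le\sqrt2c$, $\E\|\nabla_{(A,B)}\Phi\|^2\le\epsilon^2$ and $\E\Phi(BA)-\Phi^\star\le2\Delta_\Phi$. When $BA$ has $r$ singular values of size at least $c^2/4$, each factor has $r$ singular values of size at least $c/6$. Then $S_0\le6\|\nabla_{(A,B)}\Phi\|/c$. For small $\epsilon$, the proof above with $2\epsilon/c$ in place of $\epsilon$ gives
\[
N=\Omega\big(\sqrt\kappa\,\Xi\Delta_\Phi\epsilon^{-2}+\Xi^2\Delta_\Phi\sigma^2\mu^{-1}\epsilon^{-4}\big).
\]
This matches Corollary~\ref{cor}(i), up to the factor $\log^2(2\kappa)$ in the first term.
\end{remark}

\end{document}
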